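# Minimax Distributed Estimation and the Limit on the Number of Machines for Nonparanormal and Transelliptical Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much accuracy is lost when the latent precision matrix of a nonparanormal graphical model is estimated from $N$ observations split over $m$ machines. Suppose that the matrix is $d\times d$, has at most $s$ nonzero entries per column, and has $\ell_1$ norm at most $M$. On the scale of partial correlations, the minimax error is $\min\{1,\ N^{-1/2}+Mm^2N^{-5/2}\}$, up to a factor polynomial in $s\log(dN)$. The lower bound holds for every interactive protocol with a finite bit budget, however large. A one-round protocol attains it without knowing $M$. The largest number of machines compatible with the root-$N$ rate is therefore about $N/\sqrt M$, whereas no such limit exists when the marginals are known. Over the whole transelliptical family the rate is $\min\{1,M\sqrt{\log d/N}\}$, up to a factor $s$, for every $m\le N/2$.

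## 1 Introduction

A Gaussian graphical model describes the conditional independences of a random vector through the zeros of its precision matrix. The nonparanormal model (Liu et al., 2009) lets each coordinate pass through an unknown increasing transformation. The transelliptical model (Liu et al., 2012b) also lets the latent vector be elliptical. In both models the latent precision matrix $\Theta^*$ can be estimated from rank correlations. When $\Theta^*$ is well conditioned, this attains the Gaussian rates (Liu et al., 2012a; Xue and Zou, 2012).

Xu, Tian and Gu (2016) studied these models when $N=mn$ observations are stored on $m$ machines, and asked how large $m$ can be before accuracy suffers. They consider matrices with $s$ nonzero entries per column and $\|\Theta^*\|_1\le M$. Their average of debiased local estimators has an entrywise error bound with leading term $M^2\sqrt{\log d/N}$. Their sufficient condition for the centralized rate is $m\lesssim\min\{N\log d/d,\sqrt{N/(s^2\log d)}\}$.

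That condition concerns one estimator, and it leaves open whether splitting the data has any intrinsic cost. For Gaussian data it has none, since finely quantized local covariance matrices can be added. With unknown marginals there is no such additive summary. The question matters most when $M$ is large, that is, when some variables are nearly determined by their neighbors. This happens for finely sampled processes: an autoregressive sequence with lag-one correlation $1-1/d$ has $M\asymp d$.

In this paper, we show that the cost is intrinsic and compute it. Divide the error in entry $(j,k)$ by $(\Theta^*_{jj}\Theta^*_{kk})^{1/2}$. Up to a power of $s\log(dN)$, the nonparanormal minimax error is $\min\{1,\psi\}$, where

$$\psi=\frac1{\sqrt N}\Big(1+\frac M{n^2}\Big)=\frac1{\sqrt N}+\frac{Mm^2}{N^{5/2}}.\tag{1.1}$$

The second term does not depend on the number of bits or rounds. Two facts produce it.

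First, for least favorable marginals, a protocol that sends finitely many bits can use only the ranks within each machine.

Second, for this problem the ranks of $n$ observations are worth as much as the latent Gaussian vectors observed with independent noise of size $1/n$. A rank locates its latent value only to within about $n^{-1/2}$. However, the errors of nearby values are strongly correlated, and suitable contrasts cancel them in all coordinates at once. Our estimator constructs such contrasts independently of the regression residuals, so that no bias accumulates over machines.

For example, let $M=N$. The root-$N$ rate survives up to $m\approx N^{1/2}$ machines, and consistent estimation becomes impossible at $m\approx N^{3/4}$. Over the transelliptical family with the same $M$, no estimator is consistent even on one machine.

### 1.1 Organization of the Paper

Section 2 discusses earlier work and Section 3 recalls the models. Section 4 describes the algorithms. The main results are stated in Section 5 and proved in Section 6. Section 7 treats the full transelliptical family, and Section 8 concludes. The technical lemmas are proved in the appendices.

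### 1.2 Notation

For a matrix, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\infty,\infty}$ denote the largest absolute column sum, the spectral norm and the largest absolute entry. The standard normal distribution function is $\Phi$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and the affinity is $1-H^2/2$. The letters $c,C$ denote positive absolute constants. Throughout,

$$\ell=\lceil C_0\,s\log(dN)\rceil,$$

where $C_0$ is a sufficiently large absolute constant.

## 2 Related Work

Averaging of debiased estimators was developed for regression by Lee et al. (2017) and Battey et al. (2018). It was applied to graphical models by Arroyo and Hou (2016) and by Xu, Tian and Gu (2016), whose setting and parameter class we adopt. Communication lower bounds such as those of Braverman et al. (2016) and Dagan and Shamir (2018) trade accuracy against bits. They give no loss once the budget is large enough, whereas ours holds for every budget.

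For Gaussian data, Cai et al. (2016) found minimax rates that are linear in $M$. Misra et al. (2020) showed that graph recovery needs no condition number bound. For a fixed Gaussian copula, Hoff et al. (2014) computed the asymptotic information in the ranks. Finite-sample guarantees for ranks deteriorate with the conditioning. For instance, the sample size in Harris and Drton (2013) grows with the inverse fourth power of a minimal eigenvalue.

The strongest single-machine result we know is that of Zhao (2026). It places the normal-score correlation matrix within $O((\log d+\log\log N)/N)$ of the latent sample correlation matrix. By matrix perturbation, this gives an error of order $N^{-1/2}+M/N$ in our loss, up to powers of $\ell$. At $m=1$, the rate (1.1) replaces $M/N$ by $M/N^{5/2}$.

Several of our tools are borrowed.

- Ramsey's theorem was used to make algorithms order-invariant by Yao (1981) and Naor and Stockmeyer (1995), and for randomized learners by Alon et al. (2019).
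- Estimating a power series by products of coin flips is the idea behind Bernoulli factories (Keane and O'Brien, 1994).
- Removing additive functions of the coordinates is related to Breiman and Friedman (1985).
- Multiplying replicate measurements is standard in errors-in-variables models (Fuller, 1987).
- The search over conditioning sets in Section 4.4 adapts that of Misra et al. (2020).

## 3 Nonparanormal and Transelliptical Graphical Models

**Definition 3.1.** Let $\Sigma^*$ be a positive definite correlation matrix and let $f_1,\dots,f_d$ be continuous and strictly increasing. Put $Z=(f_1(X_1),\dots,f_d(X_d))^\top$. The vector $X$ is *nonparanormal* if $Z\sim N(0,\Sigma^*)$. It is *transelliptical* if $Z=\xi(\Sigma^*)^{1/2}U$, where $U$ is uniform on the unit sphere and $\xi>0$ is independent of $U$.

The graph is the off-diagonal support of $\Theta^*=(\Sigma^*)^{-1}$. The latent partial correlations are $\rho^*_{jk}=-\Theta^*_{jk}/(\Theta^*_{jj}\Theta^*_{kk})^{1/2}$. We write $\rho_{\min}$ for the smallest nonzero $|\rho^*_{jk}|$.

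### 3.1 Conditional Covariances

For disjoint index sets $J$ and $S$, let

$$\Gamma^{J|S}=\Sigma^*_{JJ}-\Sigma^*_{JS}(\Sigma^*_{SS})^{-1}\Sigma^*_{SJ}.\tag{3.1}$$

We call $(J,S)$ *admissible* if $|J|\in\{1,2\}$ and $|S|\le4s$. An estimate $\widehat\Gamma$ of $\Gamma=\Gamma^{J|S}$ is *$\delta$-accurate* if

$$|\widehat\Gamma_{jk}-\Gamma_{jk}|\le\delta(\Gamma_{jj}\Gamma_{kk})^{1/2}\quad\text{for all }j,k\in J.$$

### 3.2 Kendall's tau Statistic

For independent copies $X,X'$ of a transelliptical vector (Liu et al., 2012b),

$$\mathbb E\,\mathrm{sign}[(X_j-X_j')(X_k-X_k')]=\frac2\pi\arcsin\Sigma^*_{jk}.$$

Split the rows on each machine into disjoint pairs, and let $\widehat\tau_{jk}$ be the average of these signs over all pairs. The *Kendall estimate* of $\Gamma^{J|S}$ substitutes $\widehat\Sigma_{jk}=\sin(\pi\widehat\tau_{jk}/2)$ into (3.1).

## 4 The Proposed Distributed Algorithms

### 4.1 Problem Setting

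Each of $m$ machines holds $n\ge2$ rows, and all $N=mn$ rows are independent. The *local ranks* are the ranks within each column on each machine. We consider three kinds of procedure.

- **(P1) Finite communication.** The marginals are common to all machines. The machines interact on a public blackboard, with unlimited shared randomness and any number of rounds. The total number of bits is bounded by an arbitrary finite constant, which may depend on $d,s,M,m,n$. The output is a function of the blackboard and the shared randomness.
- **(P2) Machine-specific marginals.** The estimator sees all the data, but each machine has its own unknown $f_1,\dots,f_d$.
- **(P3) Local ranks.** The estimator is a possibly randomized function of the local ranks.

Our estimator is of kind (P3). It is therefore valid under (P2). It is also a one-round protocol of kind (P1), since a machine can send its ranks in $nd\lceil\log_2n\rceil$ bits.

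### 4.2 Reading Latent Values from Comparisons

Assume that $n\ge\ell^{34}$, and set

$$n_0=\lfloor n/\ell^{30}\rfloor,\quad h=\ell^4/n_0,\quad q=\ell^4,\quad K=\ell^{22}n_0,\quad\gamma=4\ell,\quad\bar z=\sqrt{2\log\ell}.$$

Let $\tau_t=2^{1-t}$, and let $T$ be the largest integer with $\tau_T\ge h$.

Put $x(z)=2\Phi(z)-1$. By Lemma C.1, there are coefficients $a_u,b_u\ge0$ such that

$$z=\sum_{u\ge1}a_ux(z)^u,\qquad e^{-z^2/2}=1-\sum_{u\ge1}b_ux(z)^u.$$

Let $\zeta_1,\dots,\zeta_q$ be the latent values of $q$ unused rows in a given column. The product $\Pi_u(z)=\prod_{v\le u}\mathrm{sign}(z-\zeta_v)$ has mean $x(z)^u$. If $z$ is the latent value of another row in that column, then $\Pi_u(z)$ is determined by the local ranks. We use two random functions.

- A *ruler* $\widehat g$ is the average of $K$ independent copies of $\sum_{u\le q}a_u\Pi_u$. It estimates $z$.
- A *weight* $\widehat w$ is the product of $\gamma$ independent factors, each an average of $\ell^5$ independent copies of $1-\sum_{u\le q}b_u\Pi_u$. It estimates $e^{-\gamma z^2/2}$.

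Every ruler and weight below is built from rows used for nothing else.

### 4.3 Distributed Conditional Covariance Estimation

Fix an admissible $(J,S)$ and put $A=J\cup S$. The algorithm marks rows as active or inactive and attaches several labels to each active row. A *class* consists of the active rows that share the value of one label. For a set $B$ of rows, $P(B)$ is the orthogonal projection of $\mathbb R^B$ onto the vectors that vanish on inactive rows and sum to zero on every class.

The labels for $r\in S$ record the approximate value of $Z_{ir}$. Doing the same for $r\in J$ would make the projection depend on the regression residuals, and the resulting bias would not average out. We therefore label these columns by predicted values, doubling the resolution at each stage.

---

**Algorithm 1** Distributed Estimation of $\Gamma^{J|S}$

**Workers:** Form $\ell^2$ blocks of $\ell^{28}n_0$ rows, and treat each block separately.

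1. *Thinning.* Take $\ell^3n_0$ candidate rows. For each candidate $i$ and each $r\in J$, build a weight and toss a coin with success probability $\min\{1,\widehat w(Z_{ir})/3\}$. Keep the rows whose coins all succeed. Arrange the first kept rows in batches $B_0,\dots,B_T$ of size $n_0$. If there are too few, the block returns zero.

2. *Initial labels.* Build a ruler $\widehat g_r$ for each $r\in S$. Row $i$ is active if $|\widehat g_r(Z_{ir})|\le\bar z+1/2$ for all $r\in S$. Its label for $r\in S$ is $\lfloor2\widehat g_r(Z_{ir})/h\rfloor$. For $r\in J$, all active rows get the same level-0 label.

3. *Refinement.* For stages $t=0,\dots,T-1$, build new rulers $\widehat g_r$, $r\in A$. For each active $i\in B_{t+1}\cup\dots\cup B_T$, compute $v=P(B_t\cup\{i\})e_i$ from the classes at the start of the stage.
   - Deactivate $i$ if $v_i<1/2$, or if $|\sum_{i'}v_{i'}\widehat g_r(Z_{i'r})|>\ell^2h$ for some $r\in S$.
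   - Otherwise, for $r\in J$, let $\widehat\mu_{ir}$ be $-v_i^{-1}\sum_{i'\in B_t}v_{i'}\widehat g_r(Z_{i'r})$ clipped to $[-2,2]$. Add the level-$(t+1)$ label $\lfloor4\widehat\mu_{ir}/\tau_{t+1}\rfloor$ for $r$, keeping all earlier labels.

4. *Cross-products.* Evaluate two new rulers per column on $B_T$, obtaining $\widehat Z,\widehat Z'\in\mathbb R^{n_0\times|A|}$. Return $\widehat Z^\top P(B_T)\widehat Z'$ and the rank of $P(B_T)$.

**Master:** Let $G$ be the symmetric part of the sum of the returned matrices, and let $R$ be the sum of the returned ranks. With $N_0=m\ell^2n_0$, compute

$$\widehat\Omega=\frac1R\Big[G_{JJ}-G_{JS}\big(G_{SS}+\sqrt{N_0}\,h^2I\big)^{-1}G_{SJ}\Big],\qquad\widehat\Gamma^{J|S}=(I-\gamma\widehat\Omega)^{-1}\widehat\Omega.$$

---

For large $C_0$ we have $|A|\le\ell/100$ and $T+3\le\ell/100$. Step 1 uses at most $9\ell^{13}n_0$ rows. There are at most $(T+3)|A|$ rulers, each using $\ell^{26}n_0$ rows. So each block has enough rows.

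### 4.4 Distributed Latent Precision Matrix Estimation

Compute $\widehat\Gamma^{J|S}$ for every admissible pair. Use Algorithm 1 if $n\ge\ell^{34}$, and the Kendall estimate otherwise. Let $\widehat\rho_{jk|S}$ be the correlation coefficient of $\widehat\Gamma^{\{j,k\}|S}$. Define

$$\widehat\rho_{jk}=\max_{|S|\le2s}\ \min_{|S'|\le2s}\widehat\rho_{jk|S\cup S'},\qquad\bar\Theta_{jj}=\Big(\min_{|S|\le s}\widehat\Gamma^{\{j\}|S}\Big)^{-1},\qquad\bar\Theta_{jk}=-\widehat\rho_{jk}\sqrt{\bar\Theta_{jj}\bar\Theta_{kk}},\tag{4.1}$$

where the conditioning sets exclude the indices being estimated. Undefined expressions are set to zero. The estimator does not use $M$.

## 5 Main Theory

**Assumption 5.1.** We have $d\ge12$ and $n\ge2$. The matrix $\Theta^*$ lies in $\mathcal U(s,M)$, the set of inverse correlation matrices with $\|\Theta\|_1\le M$ and at most $s$ nonzero entries per column.

This implies $\lambda_{\min}(\Sigma^*)\ge1/M$ and $\Theta^*_{jj}\le M$. We use the loss

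$$L(\widehat\Theta,\Theta^*)=\max_{j,k}\frac{|\widehat\Theta_{jk}-\Theta^*_{jk}|}{(\Theta^*_{jj}\Theta^*_{kk})^{1/2}}\ \ge\ \frac1M\|\widehat\Theta-\Theta^*\|_{\infty,\infty}.$$

The minimax error $\mathcal R$ is the infimum of all $\varepsilon$ for which some procedure has $\mathbb P(L>\varepsilon)\le1/10$ uniformly over the model.

### 5.1 Main Results for Distributed Latent Precision Matrix Estimation

**Theorem 5.2.** Let the data be nonparanormal, let Assumption 5.1 hold, and suppose that $\ell^{100}\psi\le1$. With probability at least $1-1/d$,

$$L(\bar\Theta,\Theta^*)\le\ell^{100}\psi\qquad\text{and}\qquad\max_{j\ne k}|\widehat\rho_{jk}-\rho^*_{jk}|\le\ell^{100}\psi.$$

**Theorem 5.3.** Let $d\ge s\ge12$ and $M\ge8$, and put

$$\underline\psi=\min\Big\{1,\ \sqrt{\frac{\log d}N}+\frac M{n^2}\sqrt{\frac{\min\{m,\log d\}}N}\Big\}.$$

There is an absolute $c_0>0$ such that no procedure of kind (P1), (P2) or (P3) achieves any of the following with probability at least $9/10$, uniformly over nonparanormal models with $\Theta^*\in\mathcal U(s,M)$:

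1. $\|\widehat\Theta-\Theta^*\|_{\infty,\infty}<c_0M\underline\psi$;
2. estimation of all $\rho^*_{jk}$ with error less than $c_0\underline\psi$;
3. exact recovery of the graph under the promise $\rho_{\min}\ge c_0\underline\psi$.

Since $\underline\psi\ge\min\{1,\psi\}$ and the zero matrix has loss 1, the two theorems give the minimax rate.

**Corollary 5.4.** Let $d\ge s\ge12$, $M\ge8$ and $n\ge2$. In the nonparanormal model, for each of (P1), (P2) and (P3),

$$c_0\min\{1,\psi\}\le\mathcal R\le\min\{1,\ell^{100}\psi\}.$$

In particular, $\mathcal R\le2\ell^{100}/\sqrt N$ if $m\le N/\sqrt M$, whereas $\mathcal R\ge c_0\min\{1,\lambda^2/\sqrt N\}$ if $m=\lambda N/\sqrt M$. The same bounds, multiplied by $M$, hold in the $\ell_{\infty,\infty}$ norm.

**Remark 5.5.** Each machine needs about $\sqrt M$ observations. Below that size the error grows quadratically in $m$, and no finite amount of communication prevents this. The dimension enters only through logarithms.

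### 5.2 Main Results for Model Selection and Inference

The next corollary follows directly from the two theorems.

**Corollary 5.6.** Under the conditions of Theorem 5.2, put $t=\ell^{100}\psi$. With probability at least $1-1/d$, the intervals $\widehat\rho_{jk}\pm t$ cover all the $\rho^*_{jk}$. On the same event, $\{(j,k):|\widehat\rho_{jk}|>t\}$ is the true edge set if $\rho_{\min}>2t$.

Under the conditions of Theorem 5.3, the width and the signal condition are optimal up to a factor $C\ell^{100}$. In particular, for $\rho_{\min}\le c_0$ and subject to $N\ge2m$, the sample size needed for graph recovery is, up to powers of $\ell$,

$$N\asymp\rho_{\min}^{-2}+m^{4/5}(M/\rho_{\min})^{2/5}.$$

**Remark 5.7.** The bounds determine the exponents of $N$, $m$ and $M$ whenever $s\log d=N^{o(1)}$. They do not determine the dependence on $s$ or the logarithmic factors, and the exponent 100 has not been optimized. The estimator takes time $d^{O(s)}\mathrm{poly}(N)$ and is meant to establish the rate.

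The lower bounds for (P1) and (P2) use very irregular marginals, which the model permits. The bound for (P1) also uses the fact that the data are real numbers. The bound for (P3) holds for every choice of marginals.

## 6 Proofs of the Main Theory

### 6.1 Proof of Theorem 5.2

The main step is the following lemma, proved in Appendix A.1.

**Lemma 6.1.** Under the conditions of Theorem 5.2, suppose that $n\ge\ell^{34}$. With probability at least $1-1/d$, the output of Algorithm 1 is $\ell^{94}\psi$-accurate for all admissible $(J,S)$.

We also need two simple facts.

**Lemma 6.2.** Let the data be transelliptical and let Assumption 5.1 hold. Put $\delta=CsM\sqrt{\log d/N}$. If $\delta<1$, then with probability at least $1-1/d$ the Kendall estimates are $\delta$-accurate for all admissible pairs.

*Proof.* There are at least $N/3$ independent pairs of rows. By Hoeffding's inequality, $\|\widehat\Sigma-\Sigma^*\|_{\infty,\infty}\le C\sqrt{\log d/N}$ with the stated probability. Since $|A|\le6s$ and $\lambda_{\min}(\Sigma^*)\ge1/M$,

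$$(1-\delta)\Sigma^*_{AA}\preceq\widehat\Sigma_{AA}\preceq(1+\delta)\Sigma^*_{AA}.$$

Schur complements preserve these inequalities, which imply $\delta$-accuracy. $\square$

**Lemma 6.3.** If all admissible estimates are $\delta$-accurate with $\delta\le1/10$, then (4.1) satisfies $|\widehat\rho_{jk}-\rho^*_{jk}|\le3\delta$ and $L(\bar\Theta,\Theta^*)\le5\delta$.

*Proof.* Each $\widehat\rho_{jk|S}$ is within $2\delta/(1-\delta)\le3\delta$ of its population value. Let $S^*$ be the set of neighbors of $j$ or $k$, other than $j$ and $k$, so that $|S^*|\le2s$. For $S\supseteq S^*$, the Markov property of $N(0,\Sigma^*)$ shows that the population value is $\rho^*_{jk}$. Taking $S=S^*$ in (4.1) gives $\widehat\rho_{jk}\ge\rho^*_{jk}-3\delta$. Taking $S'=S^*$ gives $\widehat\rho_{jk}\le\rho^*_{jk}+3\delta$.

Next, $\Gamma^{\{j\}|S}\ge1/\Theta^*_{jj}$, with equality when $S$ is the neighborhood of $j$. Hence $\Theta^*_{jj}/\bar\Theta_{jj}\in[1-\delta,1+\delta]$, and $L\le4\delta/(1-\delta)\le5\delta$. $\square$

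*Proof of Theorem 5.2.* If $n\ge\ell^{34}$, combine Lemmas 6.1 and 6.3. Otherwise $M\le\ell^{68}M/n^2$, so the $\delta$ of Lemma 6.2 is at most $\ell^{69}\psi$. Lemma 6.3 applies again. $\square$

### 6.2 Proof of Theorem 5.3

The first lemma reduces every procedure to local ranks. It is proved in Appendix A.2.

**Lemma 6.4.** Fix $\eta>0$ and finitely many laws for the latent $N\times d$ data matrix, each with a density. Take a procedure of kind (P1) or (P2) with finitely many possible outputs. There are marginal transformations permitted for that kind, and a procedure of kind (P3), such that the two output distributions are within total variation $\eta$ under each of these laws.

The hard instances consist of two nearly exact linear relations with correlated errors. Let $u=(1,\dots,1)^\top/\sqrt6\in\mathbb R^6$, $\epsilon^2=4/M$ and $0\le\kappa\le1/2$. Define

$$Y=(W+\epsilon yu,\ W'+\epsilon y'u)\in\mathbb R^{12}.\tag{6.1}$$

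Here $W,W'\sim N(0,I-uu^\top)$, the pair $(y,y')$ is standard bivariate normal with correlation $\kappa$, and $W$, $W'$ and $(y,y')$ are independent. The next lemma is proved in Appendix A.3.

**Lemma 6.5.** Let $Q_\kappa$ be the joint law of the columnwise ranks and the signs of $n\ge1$ independent copies of $Y$. Then $H^2(Q_\kappa,Q_0)\le C\kappa^2\epsilon^4n^5$.

*Proof of Theorem 5.3.* Each coordinate of $Y$ has variance $w=(5+\epsilon^2)/6\in[5/6,1]$. The precision matrix of $Y/\sqrt w$ has diagonal and off-diagonal blocks

$$w\Big(I-uu^\top+\frac{uu^\top}{\epsilon^2(1-\kappa^2)}\Big)\qquad\text{and}\qquad-\frac{w\kappa\,uu^\top}{\epsilon^2(1-\kappa^2)}.$$

Its $\ell_1$ norm is at most $5/3+M/2\le M$. Entries of the diagonal blocks are at least $M/60$. Entries of the off-diagonal blocks have absolute value at least $\kappa M/30$.

Let $b=\lfloor d/12\rfloor$ and draw $\omega$ uniformly from $\{0,1\}^b$. Let the latent vector consist of $b$ independent groups distributed as $Y/\sqrt w$, with correlations $\kappa\omega_1,\dots,\kappa\omega_b$, padded with independent standard normal coordinates. All these models lie in $\mathcal U(s,M)$ and have $\rho_{\min}\ge\kappa/30$. For a small absolute $c$, choose

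$$\kappa=c\min\Big\{1,\ \max\Big(\sqrt{\frac{\log d}N},\ \frac M{n^2}\sqrt{\frac{\min\{m,\log d\}}N}\Big)\Big\}\ge\frac c2\,\underline\psi.$$

With $c_0=c/120$, success in any of the three tasks identifies $\omega$.

Let $\mathcal A$ be the affinity between the two possible laws of the local ranks of one group. Data processing from the $N$ pairs $(y,y')$ gives $\mathcal A\ge e^{-CN\kappa^2}$. Lemma 6.5 and independence across machines give

$$\mathcal A\ge\exp(-Cm\kappa^2n^5/M^2)\quad\text{whenever }C\kappa^2n^5/M^2\le1.$$

Use the first bound if the maximum in $\kappa$ is its first term, and the second bound otherwise. In both cases $\mathcal A^2\ge e^{-2Cc^2\log d}\ge1/(2b)$ for small $c$.

By Le Cam's inequality, the Bayes error for one bit of $\omega$ is at least $\mathcal A^2/4\ge1/(8b)$. The groups are independent. So a procedure of kind (P3) identifies $\omega$ with probability at most

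$$\big(1-1/(8b)\big)^b\le e^{-1/8}<0.89.$$

Lemma 6.4 with $\eta=0.005$ extends the conclusion to (P1) and (P2). $\square$

## 7 Application to Transelliptical Graphical Models

An unknown generating variable can destroy the fine information in the ranks. Lemma 6.5 with $n=1$ quantifies this.

**Theorem 7.1.** Let $d\ge s\ge12$, $M\ge8$ and $n\ge2$. Over transelliptical models with $\Theta^*\in\mathcal U(s,M)$, for each of (P1), (P2) and (P3),

$$c\min\Big\{1,M\sqrt{\frac{\log d}N}\Big\}\le\mathcal R\le\min\Big\{1,CsM\sqrt{\frac{\log d}N}\Big\}.$$

The lower bound also holds for unrestricted estimators with pooled data and common marginals. Multiplied by $M$, it holds in the $\ell_{\infty,\infty}$ norm.

*Proof.* The upper bound follows from Lemmas 6.2 and 6.3.

For the lower bound, take the Gaussian rows $Z_i$ of Section 6.2 with $\kappa=c\min\{1,M\sqrt{\log d/N}\}$. Suppose first that only their signs are observed. Lemma 6.5 with $n=1$ gives $\mathcal A\ge e^{-CN\kappa^2/M^2}$. As before, $\omega$ is identified with probability less than $0.89$.

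Now replace $Z_i$ by the elliptical vector $e^{\lambda\upsilon_i}Z_i$, where the $\upsilon_i$ are independent and uniform on $[0,1]$. As $\lambda\to\infty$, with probability tending to one, the absolute values in every column are ordered as the $\upsilon_i$ are. The pooled ranks are then determined by the signs and the $\upsilon_i$. For large $\lambda$, rules based on pooled ranks therefore succeed with probability less than $0.894$. Lemma 6.4 for (P2), with one machine holding all the data and $\eta=0.005$, extends this to all estimators. $\square$

**Remark 7.2.** The factor $M^2$ in the leading term of Xu, Tian and Gu (2016) is thus unavoidable over the transelliptical family. Table 1 compares the three models. Its first row follows from Lemma 6.3, because Gaussian sample conditional covariances are Wishart.

Table 1: Minimax error in the loss $L$, up to powers of $\ell$ and truncation at 1.

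| Model | Error | Cost of splitting the data |
|---|---|---|
| Gaussian, known marginals | $N^{-1/2}$ | None |
| Nonparanormal | $N^{-1/2}(1+M/n^2)$ | Begins at $m\approx N/\sqrt M$ |
| Transelliptical | $N^{-1/2}M$ | None for $n\ge2$ |

## 8 Conclusions

Distributing a nonparanormal sample has a cost that no finite amount of communication removes. We determined this cost, and the number of machines $N/\sqrt M$ at which it appears, up to powers of $s\log(dN)$. The sharp dependence on $s$, the least communication that attains the rate, and the rate for a fixed non-Gaussian generator remain open.

## A Proofs of Technical Lemmas for Main Theory

### A.1 Proof of Lemma 6.1

Call an event *negligible* if its probability is at most $(\ell N)^Ce^{-\ell}$, with $C$ not depending on $C_0$. A union of polynomially many (in $\ell N$) such events is negligible. There are at most $d^{10s}$ admissible pairs. For large $C_0$, it therefore suffices to prove accuracy for one pair $(J,S)$ outside a negligible event.

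We first state four lemmas, which are proved in Appendix B. Put $\mathcal I=[-\bar z-1,\bar z+1]$ and

$$g(z)=\mathbb E\widehat g(z)=\sum_{u\le q}a_ux(z)^u.$$

The function $g$ is odd and nondecreasing. On $\mathcal I$ we have $|x(z)|\le1-\ell^{-2}$, so Lemma C.1 gives

$$|g(z)-z|\le\sup_{u>q}(u+1)e^{-u/\ell^2}\le e^{-\ell},\qquad z\in\mathcal I.\tag{A.1}$$

A vector $v$ is *$\tau$-balanced* for points $(z_i)$ if its indices can be split into groups such that $v$ sums to zero on each group and the points in each group have diameter at most $\tau$.

**Lemma A.1.** For a ruler $\widehat g$ and deterministic points and vectors, each of the following fails with negligible probability.

1. For $z\in\mathbb R$, $|\widehat g(z)-g(z)|\le1/4$.
2. Let $\tau\ge h$, and let $v$ be $\tau$-balanced for at most $n_0+1$ points $z_i\in\mathcal I$. Suppose that no interval of length $1/n_0$ contains more than $\ell+1$ of the points. Then
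$$\Big|\sum_iv_i(\widehat g(z_i)-z_i)\Big|\le\tau\|v\|_2/\ell.$$
The same holds for the sum over all blocks, when each block has its own points, vector and ruler, and $v$ is the concatenated vector.
3. For $z,z'\in\mathcal I$ and all $\tau\ge h$,
$$|z-z'|\le\tau\ \Rightarrow\ |\widehat g(z)-\widehat g(z')|\le2\tau,\qquad|\widehat g(z)-\widehat g(z')|\le\tau/2\ \Rightarrow\ |z-z'|\le\tau.$$

**Lemma A.2.** Outside a negligible event, the rows in the batches coincide on $A$ with i.i.d. $N(0,\widetilde\Sigma)$ rows that are independent of all rulers, where

$$\widetilde\Sigma^{-1}=(\Sigma^*_{AA})^{-1}+\gamma\sum_{r\in J}e_re_r^\top.$$

We work with these Gaussian rows from now on. Since $e_re_r^\top\preceq(\Sigma^*_{AA})^{-1}$,

$$\Sigma^*_{AA}/(9\ell)\preceq\widetilde\Sigma\preceq\Sigma^*_{AA},\qquad\widetilde\Sigma_{rr}\le1/\gamma\quad(r\in J).\tag{A.2}$$

For $r\in J$, write $Z_{ir}=\mu_{ir}+\varepsilon_{ir}$. Here $\mu_{ir}=\beta_r^\top Z_{iS}$, and $(\varepsilon_{ir})_{r\in J}\sim N(0,\Omega)$ is independent of $Z_{iS}$. With $\Gamma=\Gamma^{J|S}$, we have $\Omega^{-1}=\Gamma^{-1}+\gamma I$. Put $\sigma_r^2=\Omega_{rr}$ and

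$$\theta_r=\ell^3\big(\sigma_r+(1+\|\beta_r\|_1)h\big)\quad(r\in J),\qquad\theta_r=h\quad(r\in S).$$

Outside a negligible event, the following two properties hold in every block.

- **(G1)** $|Z_{ir}|\le1$, $|\mu_{ir}|\le1$ and $|\varepsilon_{ir}|\le2\sqrt\ell\,\sigma_r$ for all $i$ and all $r\in J$.
- **(G2)** In each batch and column, no interval of length $1/n_0$ contains more than $\ell$ entries.

Property (G1) follows from (A.2) and Gaussian tails. For (G2), the marginal densities are at most $2\sqrt\ell$ by (A.2). So the probability that a given entry has $\ell$ others within $1/n_0$ to its right is at most $\binom{n_0}{\ell}(2\sqrt\ell/n_0)^\ell\le e^{-\ell}$.

**Lemma A.3.** Outside a negligible event, the following holds in every block for every $r\in A$. The active rows of $B_T$ have $Z_{ir}\in\mathcal I$, and they are partitioned into classes on each of which $Z_{ir}$ varies by at most $2\theta_r$.

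**Lemma A.4.** Outside a negligible event, $R\ge N_0/2$.

*Proof of Lemma 6.1.* Stack the batches $B_T$ of all blocks to form $Z$, $\varepsilon$, $\widehat Z$ and $\widehat Z'$. Let $P$ be the block-diagonal projection, and put $G^*=Z^\top PZ$. A subscript $r$ denotes a column.

**Step 1: the ruler errors.** The projection $P$ annihilates class indicators. Lemmas A.3 and A.1(3) therefore give

$$\|PZ_r\|_2\le2\theta_r\sqrt{N_0},\qquad\|P\widehat Z_r\|_2\le4\theta_r\sqrt{N_0}.$$

Every vector in the range of $P$ is $2\theta_r$-balanced for column $r$. Now write

$$\widehat Z_r^\top P\widehat Z'_{r'}-Z_r^\top PZ_{r'}=\langle P\widehat Z_r,\widehat Z'_{r'}-Z_{r'}\rangle+\langle PZ_{r'},\widehat Z_r-Z_r\rangle.$$

In each inner product, the first vector is independent of the rulers that appear in the second. Condition on everything except those rulers, and apply Lemma A.1(2) with (G2). This gives

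$$|G_{rr'}-G^*_{rr'}|\le12\sqrt{N_0}\,\theta_r\theta_{r'}/\ell.$$

Since $|A|\le\ell/100$, it follows that

$$|a^\top(G-G^*)a|\le\tfrac12\sqrt{N_0}\sum_{r\in A}a_r^2\theta_r^2\quad\text{for all }a\in\mathbb R^A.\tag{A.3}$$

**Step 2: the Schur complement.** By (A.3), $G_{SS}+\sqrt{N_0}h^2I$ is positive definite. Fix $u\in\mathbb R^J$ and put $D_u=\sum_{r\in J}u_r^2\theta_r^2$. With $a=(u,\alpha)$,

$$R\,u^\top\widehat\Omega u=\min_{\alpha\in\mathbb R^S}\big\{a^\top Ga+\sqrt{N_0}h^2\|\alpha\|_2^2\big\}.$$

Let $P'$ project onto the orthogonal complement of the columns of $PZ_S$ within the range of $P$. Then $\min_\alpha a^\top G^*a=\|P'\varepsilon u\|_2^2$. Apply (A.3) to every $\alpha$ for a lower bound, and to $\alpha=-\sum_ru_r\beta_r$ for an upper bound. We obtain

$$\|P'\varepsilon u\|_2^2-\sqrt{N_0}D_u\ \le\ R\,u^\top\widehat\Omega u\ \le\ \|P\varepsilon u\|_2^2+\sqrt{N_0}D_u.$$

The status and labels of a row of $B_T$ depend only on its coordinates in $S$, on earlier batches and on rulers. Hence $P$ and $P'$ are independent of $\varepsilon$. Conditionally on them, each squared norm is $u^\top\Omega u$ times a chi-square variable with between $R-|S|$ and $R$ degrees of freedom. Outside a negligible event, both variables are within $5\ell\sqrt{N_0}$ of $R$.

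Also $u^\top\Omega u\le2\ell^{-6}D_u$. With Lemma A.4, this gives $|u^\top(\widehat\Omega-\Omega)u|\le4D_u/\sqrt{N_0}$. Taking $u=e_j$ and $u=e_j/\theta_j\pm e_k/\theta_k$ yields

$$|\widehat\Omega_{jk}-\Omega_{jk}|\le4\theta_j\theta_k/\sqrt{N_0},\qquad j,k\in J.\tag{A.4}$$

By (A.2), $\sigma_r^2\ge(1+\|\beta_r\|_2^2)/(9\ell M)$. Hence $1+\|\beta_r\|_1\le\ell\sqrt M\sigma_r$. Since $h\le2\ell^{34}/n$,

$$\theta_r\le2\ell^{38}\sigma_r(1+\sqrt M/n).$$

As $N_0\ge N/(2\ell^{28})$, the right side of (A.4) is at most $\ell^{91}\psi\,\sigma_j\sigma_k$.

**Step 3: undoing the thinning.** Put $D=\mathrm{diag}(\sigma_r)_{r\in J}$, $X_0=D^{-1}\Omega D^{-1}$ and $F(X)=(I-\gamma XD^2)^{-1}X$. Then

$$\Gamma=DF(X_0)D,\qquad\widehat\Gamma=DF(D^{-1}\widehat\Omega D^{-1})D.$$

We have $\Omega\preceq\Gamma\preceq9\ell\,\Omega$, $\|X_0\|_2\le2$ and $\gamma\|D^2\|_2\le1$. Therefore

$$(I-\gamma X_0D^2)^{-1}=I+\gamma F(X_0)D^2$$

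has norm at most $19\ell$. By the resolvent identity, $F$ is $C\ell^2$-Lipschitz within distance $1/(38\ell)$ of $X_0$. By Step 2, $D^{-1}\widehat\Omega D^{-1}$ is within $2\ell^{91}\psi\le2\ell^{-9}$ of $X_0$. Hence

$$|\widehat\Gamma_{jk}-\Gamma_{jk}|\le\ell^{94}\psi\,\sigma_j\sigma_k\le\ell^{94}\psi\,(\Gamma_{jj}\Gamma_{kk})^{1/2}.\qquad\square$$

### A.2 Proof of Lemma 6.4

Fix $\eta'>0$. Let $U$ be an $N\times d$ matrix with independent entries uniform on $[0,1/2]$. For a matrix $x$ of distinct positive integers, let $p(x)$ be the output law of the procedure on data $x+U$.

Cover the simplex of output laws by finitely many total variation balls of radius $\eta'$. Color each set of $Nd$ integers by recording, for each of its $(Nd)!$ arrangements $x$, a ball that contains $p(x)$. By Lemma C.2, there are an infinite set $\mathcal H$ and laws $p^*(o)$ with the following property. Whenever $x$ has entries in $\mathcal H$ with relative order $o$, the law $p(x)$ is within $\eta'$ of $p^*(o)$.

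**Choice of marginals.** For a large integer $k$, cut $[-k,k]$ into cells of length $1/k$. Assign an element $e\in\mathcal H$ to each pair (column, cell), increasing lexicographically. Remove the last fraction $1/k$ of each cell, and let $f_j^{-1}$ map the rest affinely onto $[e,e+1/2]$. Extend $f_j^{-1}$ to an increasing homeomorphism of $\mathbb R$.

Let $x(Z)$ be the matrix of elements assigned to the latent entries. A density is the $L^1$ limit of its averages over grid cubes. So, as $k\to\infty$, the law of the observed matrix approaches that of $x(Z)+U$ in total variation, with $U$ independent of $Z$. With probability tending to one, the entries of each column lie in distinct cells. The relative order of $x(Z)$ is then determined by the pooled column ranks of $Z$. For large $k$, the procedure is thus within $2\eta'$ of the rule that samples from $p^*(o)$.

For (P2), assign the elements to triples (machine, column, cell) instead. Then $o$ is determined by the local ranks, and this case is complete.

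**Finite communication.** Suppose that the protocol uses at most $B$ bits. Let $o$ and $o'$ differ by exchanging two entries that are adjacent in the order and are held by different machines. We claim that $p^*(o)$ and $p^*(o')$ are within $3\eta'$.

For any $k$, fix the other entries in $\mathcal H$ so that the gap occupied by these two entries contains elements $e_1<\dots<e_{2k}$ of $\mathcal H$. Two players with inputs $i,j\in\{1,\dots,k\}$ can simulate the protocol with these entries set to $e_{2i}$ and $e_{2j-1}$. Which of $o,o'$ results is determined by whether $i\ge j$.

If the claim failed, some output event would separate the two cases with a probability gap of at least $\eta'$. Then $O(\eta'^{-2})$ repetitions would decide whether $i\ge j$ with error at most $1/3$. The cost would be $O(B/\eta'^2)$ bits for every $k$, contradicting Lemma C.3.

At most $dN^2$ such exchanges turn any pooled ranking into the one that has the same local ranks and lists the machines consecutively in each column. That ranking is a function of the local ranks. Taking $\eta'=\eta/(3dN^2+2)$ completes the proof. $\square$

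### A.3 Proof of Lemma 6.5

First consider one half of (6.1) with deterministic shifts: $Y_i=W_i+t_iu\in\mathbb R^6$, $i\le n$. Let $p_o(t)$ be the probability of a configuration $o$ of ranks and signs.

**A score for one shift.** Condition on all rows except $i$. For $a\le6$, let $F_a$ consist of $0$ and the other entries of column $a$. These sets cut $\mathbb R^6$ into boxes, and the configuration is determined by the box containing $Y_i$. For $z\in\mathbb R^6$, define

$$\delta_a(z)=\min\{\mathrm{dist}(z_a,F_a),1/n\},\qquad V_a(z)=\frac{\sqrt6\,\delta_a(z)}{\sum_b\delta_b(z)},$$

and put

$$s_i=\mathrm{div}V(Y_i)-\langle W_i,V(Y_i)\rangle.$$

The field $V$ is bounded, satisfies $\langle V,u\rangle=1$, and is tangent to every face of every box. It is locally Lipschitz away from the finitely many vertices, and $|\mathrm{div}V|\le C/\max_a\delta_a$.

Five coordinates of $Y_i$ have a joint density bounded by an absolute constant, and $|F_a|\le n$. Hence $\mathbb P(\max_a\delta_a(Y_i)\le x/n)\le Cx^5$ for $0<x<1$. Uniformly in $t$ and the other rows, this gives

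$$\mathbb E s_i^4\le Cn^4.\tag{A.5}$$

Let $\varphi$ be the standard Gaussian density on $u^\perp$, and let $\chi$ be smooth with compact support in $\mathbb R$. Apply the divergence theorem on a box $\mathcal B$ to the field

$$\chi(\langle z,u\rangle)\,\varphi(z-\langle z,u\rangle u)\,V(z).$$

The flux through the faces is zero. The flux through small spheres around the vertices tends to zero, because $V$ is bounded. We conclude that, in the weak sense,

$$\frac{\partial}{\partial t_i}\mathbb P(Y_i\in\mathcal B)=\mathbb E\big[\mathbb 1(Y_i\in\mathcal B)s_i\big].$$

Summing over boxes shows that $s_i$ has conditional mean zero for almost every $t_i$. Averaging over the other rows gives $\partial_ip_o(t)=\mathbb E[\mathbb 1(o)s_i]$. In particular, $p_o$ is Lipschitz.

**Near orthogonality.** Put $\Lambda_{ii'}(t)=\mathbb E s_is_{i'}$. By (A.5), $\Lambda_{ii}\le Cn^2$.

For $i\ne i'$, define $s_i^-$ like $s_i$ but with row $i'$ omitted from the sets $F_a$. Define $s_{i'}^-$ symmetrically. Both satisfy (A.5). For almost every $t$ they are independent and centered given the remaining rows, so $\mathbb Es_i^-s_{i'}^-=0$.

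These variables equal $s_i$ and $s_{i'}$ unless $|Y_{ia}-Y_{i'a}|\le1/n$ for some $a$. That event has probability at most $C/n$. Hölder's inequality now gives $|\Lambda_{ii'}(t)|\le Cn^{3/2}$ for almost every $t$.

**Fisher information.** Return to (6.1), now with $y,y'\in\mathbb R^n$. Given $(y,y')$ the two halves are independent, so

$$Q_\kappa(o,o')=\mathbb E\big[p_o(\epsilon y)\,p_{o'}(\epsilon y')\big].$$

Let $s_i'$ denote the scores of the second half. Gaussian integration by parts gives

$$\partial_\kappa Q_\kappa(o,o')=\epsilon^2\sum_i\mathbb E\big[\partial_ip_o(\epsilon y)\,\partial_ip_{o'}(\epsilon y')\big]=\epsilon^2\,\mathbb E\Big[\mathbb 1(o,o')\sum_is_is_i'\Big].$$

By the Cauchy–Schwarz inequality,

$$\sum_{o,o'}\frac{(\partial_\kappa Q_\kappa)^2}{Q_\kappa}\le\epsilon^4\,\mathbb E\sum_{i,i'}\Lambda_{ii'}(\epsilon y)\Lambda_{ii'}(\epsilon y')\le C\epsilon^4(n\cdot n^4+n^2\cdot n^3).$$

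Thus $\|\partial_\kappa\sqrt{Q_\kappa}\|_2\le C\epsilon^2n^{5/2}$. Integrating in $\kappa$ proves the lemma. $\square$

## B Proofs of Additional Lemmas

### B.1 Proof of Lemma A.1

One copy $g_1=\sum_{u\le q}a_u\Pi_u$ is bounded by $q+1$, by Lemma C.1. Part 1 follows from Hoeffding's inequality.

For part 2, put $F(y)=\sum_{i:z_i>y}v_i$. Only groups that straddle $y$ contribute, and their points lie within $\tau$ of $y$. There are at most $4\ell n_0\tau$ such points. Hence

$$F(y)^2\le4\ell n_0\tau\sum_{i:|z_i-y|\le\tau}v_i^2,\qquad\int F(y)^2\,dy\le8\ell n_0\tau^2\|v\|_2^2.$$

The function $g_1$ is piecewise constant, with jumps of size at most $4q$ at $\zeta_1,\dots,\zeta_q$. Since $\sum_iv_i=0$, the variable $\Delta=\sum_iv_ig_1(z_i)$ satisfies $|\Delta|\le4q\sum_{u\le q}|F(\zeta_u)|$. The normal density is below $1/2$, so

$$\mathbb E\Delta^2\le64\ell^{17}n_0\tau^2\|v\|_2^2,\qquad|\Delta|\le8\ell^9n_0\tau\|v\|_2.$$

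Therefore $\sum_iv_i(\widehat g(z_i)-g(z_i))$ is a sum of independent centered terms. Each term is at most $16\ell^{-13}\tau\|v\|_2$ in absolute value, and the total variance is at most $64\ell^{-5}\tau^2\|v\|_2^2$. Both bounds remain true for the sum over blocks.

By Bernstein's inequality, the sum is at most $\tau\|v\|_2/(2\ell)$ in absolute value with probability at least $1-2e^{-\ell}$. By (A.1), replacing $g(z_i)$ by $z_i$ costs at most $e^{-\ell}\sqrt N\|v\|_2\le\tau\|v\|_2/(2\ell)$.

For part 3, apply part 2 with $v=(1,-1)$ and scale $\max\{|z-z'|,h\}$. This gives

$$|\widehat g(z)-\widehat g(z')-(z-z')|\le\frac2\ell\max\{|z-z'|,h\},$$

from which both implications follow. $\square$

### B.2 Proof of Lemma A.2

Each factor of $\widehat w(z)$ is an average of variables in $[0,2]$ with mean $\bar w(z)=1-\sum_{u\le q}b_ux(z)^u$. This mean lies in $[e^{-z^2/2},1]$ and is nonincreasing in $|z|$. On $\mathcal I$ it is within $e^{-\ell^2}$ of $e^{-z^2/2}$. Off $\mathcal I$ it is therefore at most $1/e$. So $\mathbb E\widehat w(z)=\bar w(z)^\gamma$ is within $e^{-4\ell}$ of $e^{-\gamma z^2/2}$ for all $z$.

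If $\widehat w(z)>3$, then some factor exceeds $1+1/\gamma$. By Hoeffding's inequality this has probability at most $\gamma e^{-\ell^3/32}$. Also $\widehat w\le2^\gamma$. Given the candidate rows, the coins are therefore independent, with success probabilities within $e^{-\ell}$ of $\frac13e^{-\gamma Z_{ir}^2/2}$.

Couple them with coins that have exactly these probabilities. The coupling fails with negligible probability. With the exact coins, the successive kept rows are i.i.d. $N(0,\widetilde\Sigma)$. A candidate is kept with probability

$$3^{-|J|}\det(I+\gamma\Sigma^*_{JJ})^{-1/2}\ge1/(45\ell).$$

By Chernoff's bound, it is negligible that fewer than $(T+1)n_0$ of the $\ell^3n_0$ candidates are kept. The rulers use different rows, which gives the independence. $\square$

### B.3 Proof of Lemma A.3

All assertions hold outside negligible events. Lemma A.1 is always applied conditionally on the batches and the earlier rulers.

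**Columns in $S$.** By Lemma A.1(1), (A.1) and the monotonicity of $g$, every active row has $Z_{ir}\in\mathcal I$. By Lemma A.1(3), rows with the same label for $r$ satisfy $|Z_{ir}-Z_{i'r}|\le h$.

**Columns in $J$.** Fix $r\in J$. Call level $t$ *valid* if any two rows with the same level-$t$ label for $r$ satisfy $|\mu_{ir}-\mu_{i'r}|\le\tau_t$. Level 0 is valid by (G1). We show that level $t+1$ is valid if level $t$ is valid and $\tau_t\ge\theta_r$.

Let row $i$ remain active in stage $t$, with vector $v$. Then $\|v\|_2\le1$ and $v_i\ge1/2$. For each $r'\in S$, the vector $v$ is $h$-balanced for column $r'$. The test in Step 3 and Lemma A.1(2) give

$$\Big|\sum_{i'}v_{i'}Z_{i'r'}\Big|\le2\ell^2h.$$

The vector $v$ depends only on the $S$-coordinates of $B_t\cup\{i\}$, on the batches before $B_t$, and on earlier rulers. It is therefore independent of the residuals in $B_t$, and

$$\Big|\sum_{i'\in B_t}v_{i'}\varepsilon_{i'r}\Big|\le2\sqrt\ell\,\sigma_r.$$

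Set $z_{i'}=Z_{i'r}$ for $i'\in B_t$, and set $z_i=\mu_{ir}$. Since $\tau_t\ge\theta_r$, the last two bounds give

$$\Big|\sum_{i'}v_{i'}z_{i'}\Big|\le2\ell^2h\|\beta_r\|_1+2\sqrt\ell\,\sigma_r\le3\tau_t/\ell.$$

By validity of level $t$ and (G1), $v$ is $2\tau_t$-balanced for these points. Lemma A.1(2) with (G2) then gives $|\sum_{i'}v_{i'}\widehat g_r(z_{i'})|\le5\tau_t/\ell$. Dividing by $v_i$, we obtain

$$|\widehat\mu_{ir}-\widehat g_r(\mu_{ir})|\le10\tau_t/\ell.$$

The clipping has no effect, by (G1) and Lemma A.1(1).

If rows $i$ and $i''$ receive the same new label, it follows that

$$|\widehat g_r(\mu_{ir})-\widehat g_r(\mu_{i''r})|\le\tau_{t+1}/4+20\tau_t/\ell\le\tau_{t+1}/2.$$

By Lemma A.1(3), level $t+1$ is valid.

Since $\tau_T<2h\le\theta_r$, there is a first $t\le T$ with $\tau_t<\theta_r$. By induction this level is valid. On its classes, $Z_{ir}$ varies by at most $\theta_r+4\sqrt\ell\,\sigma_r\le2\theta_r$. $\square$

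### B.4 Proof of Lemma A.4

A column in $S$ has at most $(4\bar z+2)/h+2$ label values. A column in $J$ has at most $\sum_{t\le T}20/\tau_t\le40/h$ over all levels. The total number of classes is thus always at most $\ell^2/h=n_0/\ell^2$.

Fix a block and a row $i\in B_T$. Since $\mathbb P(|Z_{ir}|>\bar z)\le1/\ell$, Lemma A.1(1) shows that $i$ is inactive after Step 2 with probability at most $1/50$.

Consider stage $t$ and put $P=P(B_t\cup\{i\})$. Let $\widehat Z_r$ be the vector of readings of this stage's ruler on $B_t\cup\{i\}$. Call a row $i'$ of this set *bad* if it is active and either $P_{i'i'}<1/2$ or $|(P\widehat Z_r)_{i'}|>\ell^2h$ for some $r\in S$. Row $i$ is deactivated in this stage exactly when it is bad.

Given the earlier batches and the rulers, these $n_0+1$ rows are i.i.d. Their statuses and labels at the start of the stage are given by a common function of their $S$-coordinates. So the probability that $i$ is bad equals the expected fraction of bad rows.

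The sum of $1-P_{i'i'}$ over active rows is at most the number of classes. Hence at most $2n_0/\ell^2$ active rows have $P_{i'i'}<1/2$.

The classes for $r\in S$ have diameter at most $h$, as shown in Appendix B.3. Lemma A.1(3) therefore gives $\|P\widehat Z_r\|_2^2\le4h^2(n_0+1)$ outside a negligible event. So at most a fraction $4/\ell^4$ of the rows fail the test for this $r$.

Thus $i$ is deactivated with probability at most $3/\ell^2$ in each stage, and

$$\mathbb E\,\mathrm{rank}\,P(B_T)\ge n_0\big(1-1/50-3/\ell-1/\ell^2\big)\ge3n_0/4.$$

The $m\ell^2$ blocks are independent and their ranks lie in $[0,n_0]$. Hoeffding's inequality gives $\mathbb P(R<N_0/2)\le e^{-m\ell^2/8}$. $\square$

## C Auxiliary Lemmas

**Lemma C.1.** The two expansions in Section 4.2 hold for all real $z$, with $a_u,b_u\ge0$. Only odd $u$ occur in the first and only even $u$ in the second. Moreover, $\sum_ub_u=1$ and $a_u\le(u+1)b_{u+1}$.

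*Proof.* The inverse of $x(\cdot)$ is $Q=\sqrt2\,\mathrm{erf}^{-1}$. On $(-1,1)$ it is the sum of an odd power series with nonnegative coefficients (Carlitz, 1963). Since $Q'=\sqrt{\pi/2}\,e^{Q^2/2}$, we have $(e^{-Q^2/2})'=-\sqrt{\pi/2}\,Q$. Integrating gives $b_{u+1}=\sqrt{\pi/2}\,a_u/(u+1)$. Letting $x\to1$ gives $\sum_ub_u=1$. $\square$

**Lemma C.2** (Ramsey, 1930). For every finite coloring of the $k$-element subsets of $\mathbb N$, there is an infinite set whose $k$-element subsets all have the same color.

**Lemma C.3** (Viola, 2015). Suppose that two players hold $i,j\in\{1,\dots,k\}$. Every public-coin protocol that decides whether $i\ge j$ with error at most $1/3$ uses $\Omega(\log\log k)$ bits.
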